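# Partially covering with edges on a budget: a tight 3/4 bound under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the generalized partial edge dominating set problem, edges have costs and profits, and one must buy a cheap edge set that dominates a prescribed amount of profit. Parekh showed that all of this profit can be earned at 8/3 times the optimal cost. We ask how much can be earned for less. Assuming the Unique Games Conjecture, we show that at $\alpha<2$ times the optimal cost it is NP-hard to earn any fixed fraction of the profit above $\alpha-\alpha^2/4$. This holds for bipartite graphs with unit profits and costs in $\{1,2\}$. For $\alpha\le1$ we match the bound up to $\varepsilon$, in all graphs, with a randomized algorithm. When $\alpha<1$ the algorithm also pays for a constant number of extra edges. In particular, the budgeted edge dominating set problem has a randomized $(3/4-\varepsilon)$-approximation, and under the conjecture 3/4 is best possible. The previous bounds were $1-1/e$ and about 0.929.

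Keywords: edge dominating set, partial cover, budgeted coverage, dependent rounding, hardness of approximation

## 1 Introduction

**Edge dominating set.** Let $G=(V,E)$ be a simple graph with costs $c\in\mathbb Q_+^E$ and profits $p\in\mathbb Q_+^E$. A set $F\subseteq E$ *covers* the endpoints of its edges, and it *dominates* every edge that has a covered endpoint. We write $P(F)$ for the total profit of the dominated edges and $c_{\max}$ for the largest cost.

The *generalized partial edge dominating set* problem (GPEDS) asks for a cheapest $F$ with $P(F)\ge\hat\pi$. Parekh [13] gave an 8/3-approximation by rounding the natural linear relaxation through an edge cover problem.

**Partial cover on a budget.** That algorithm meets the profit requirement and overspends. The other way to approximate the same pair of constraints is to spend less and give up some profit. The basic case is the *budgeted edge dominating set* problem: maximize $P(F)$ subject to $c(F)\le B$. We denote its optimum by $OPT(B)$.

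This is a budgeted maximum coverage problem, so it has a $(1-1/e)$-approximation [8]. Miyano and Ono [10] studied the unweighted case. They proved NP-hardness of approximation above 1303/1304, and obtained the ratio 3/4 when the budget is at most the size of a minimum maximal matching.

The weighted problem contains maximum $k$-vertex cover: attach a pendant edge of unit cost and no profit to each vertex, and make all other edges unaffordable. It therefore inherits the Unique Games hardness of about 0.929 proved by Austrin and Stanković [2]. We know of no better bounds.

For maximum $k$-vertex cover itself, linear programming gives 3/4 [1], while semidefinite programming gives a ratio that numerically matches 0.929 (see [2]). One might expect a similar improvement when edges are bought instead of vertices.

**Our results.** We show that under the Unique Games Conjecture there is no such improvement. Let
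$$\beta(\alpha)=\alpha-\alpha^2/4=1-(1-\alpha/2)^2 .$$
Assuming the conjecture, for every $0<\alpha<2$ it is NP-hard to earn a fraction $\beta(\alpha)+\varepsilon$ of the required profit at $\alpha$ times the optimal cost (Theorem 1 and Corollary 2). A proof of the conjecture was announced in 2026 [12]. We use only its statement and keep it as an explicit hypothesis.

For $0<\alpha\le1$ we show that this bound is exact. A randomized algorithm, using the constraints of the relaxation in [13], earns expected profit $(\beta(\alpha)-\varepsilon)OPT(B)$ at cost at most $\alpha B+(1-\alpha)Nc_{\max}$. Here $N$ depends only on $\alpha$ and $\varepsilon$ (Theorem 11). Some additive term is necessary for $\alpha<1$, since the optimum may be a single edge. For $\alpha=1$ the term vanishes, and we obtain a $(3/4-\varepsilon)$-approximation with arbitrary costs and profits.

Our reduction follows the long code framework of Khot, Kindler, Mossel, and O'Donnell [6]. The new ingredient is a family of cheap edges inside each long code, analyzed through the dual of the edge cover relaxation.

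Our algorithm builds on pipage and dependent rounding [1, 4]. These do not suffice here, because a step along an odd path moves both of its ends in the same direction. The new ingredient is a way to round odd paths and odd cycles. To respect the budget we use enumeration as in [8, 9], and we keep rounding steps short, an idea used for matchings in [3].

## 2 A lower bound for generalized partial edge dominating set

A *unique game* consists of a biregular bipartite graph with sides $U$ and $W$, and a permutation $\sigma_{uw}$ of $[R]$ for each edge $uw$. Labels $i_u,i_w\in[R]$ satisfy $uw$ if $\sigma_{uw}(i_u)=i_w$. The *value* of the game is the largest fraction of edges that one labeling satisfies.

The Unique Games Conjecture [5] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. For this regular form see [7] and [2, Conjecture 2.7].

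**Theorem 1.** *Assume the Unique Games Conjecture and fix $\varepsilon>0$. Given a simple bipartite graph with costs in $\{1,2\}$ and a budget $B\ge1/\varepsilon$, it is NP-hard to distinguish the following cases.*

- *Yes: some edge set of cost $B$ dominates at least $(1-\varepsilon)|E|$ edges.*
- *No: for all $\alpha\in[0,2]$, every edge set of cost at most $\alpha B$ dominates at most $(\beta(\alpha)+\varepsilon)|E|$ edges.*

**Corollary 2.** *Assume the Unique Games Conjecture and $\mathbf P\ne\mathbf{NP}$. Fix $0<\alpha<2$, $\beta'>\beta(\alpha)$ and $N\ge0$. No polynomial time algorithm for GPEDS always earns profit $\beta'\hat\pi$ at cost at most $\alpha$ times the optimum plus $Nc_{\max}$. Likewise, none always earns $\beta'\,OPT(B)$ at cost at most $\alpha B+Nc_{\max}$. If $\mathbf{NP}\not\subseteq\mathbf{BPP}$, the same holds for the expected profit of randomized algorithms.*

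*Proof.* Use unit profits and $\hat\pi=(1-\varepsilon)|E|$. In the yes case such an algorithm finds a set of cost at most $(\alpha+2N\varepsilon)B$ and profit at least $\beta'(1-\varepsilon)|E|$. For small $\varepsilon$, this profit exceeds the bound of the no case by a constant fraction of $|E|$. Profit is at most $|E|$, so a randomized algorithm exceeds that bound with constant probability. □

**An outline of our method.** Each $w\in W$ receives a left and a right copy of the cube $\Omega=\{-1,1\}^R$. Nearly all edges join a left point to a slightly perturbed right point. A good solution should therefore cover complementary sets on the two sides.

The cheap edges join a left point $x$ to the right points $x^{\oplus i}$, obtained by flipping one coordinate. The two halves of the cube defined by a single coordinate are matched by cheap edges. For a solution without influential coordinates, however, a cheap edge effectively covers the same location twice. At cost $\alpha B$ such a solution reaches only a fraction $\alpha/2$ of the locations.

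**Functions on the cube.** Norms and inner products refer to the uniform measure on $\Omega$. A *$\rho$-correlated copy* of $z$ flips each coordinate independently with probability $(1-\rho)/2$. Let $Tf(z)$ be the mean of $f$ over such a copy. Put
$$D_if(x)=\tfrac12\big(f(x)-f(x^{\oplus i})\big),\qquad \mathrm{Inf}_i(f)=\|D_if\|_2^2 .$$
The operator $T$ is self-adjoint and commutes with $D_i$. We use two standard facts [11], the second being Bonami's hypercontractive inequality:
$$\sum_i\mathrm{Inf}_i(Tf)\le K:=\frac1{1-\rho^2}\quad\text{for } f:\Omega\to[0,1],\tag{1}$$
$$\|Tf\|_r\le\|f\|_2\quad\text{for } f:\Omega\to\mathbb R,\text{ where } r:=1+\rho^{-2}>2.\tag{2}$$

**Constructing the instance.** We may assume $\varepsilon<1$. Fix a rational $0<\nu\le\varepsilon/8$ and let $\rho=1-\nu$. Let $\tau=\tau(\nu)$ be the constant of Lemma 6 below. We start from a unique game with $\eta<\min\{\nu,\ \nu\tau^2/(8K)\}$.

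For $x\in\Omega$, define $x^{uw}\in\Omega$ by $(x^{uw})_{\sigma_{uw}(i)}=x_i$. A *node* is a triple $(j,w,x)\in\{0,1\}\times W\times\Omega$. Let $\mu$ be the following distribution on pairs of nodes.

1. Pick $u\in U$ uniformly, and two independent random neighbors $w,w'$ of $u$.
2. Pick $z\in\Omega$ uniformly, and two independent $\rho$-correlated copies $x,\tilde x$ of $z$.
3. Output $(0,w,x^{uw})$ and $(1,w',\tilde x^{uw'})$.

We can write $\mu(a,b)=m_{ab}/M$ with integers $m_{ab}$ and a polynomially bounded integer $M$. Choose a polynomially bounded prime $q>\max\{M,\ \nu^{-2},\ R2^R|W|/\nu\}$. The graph has a vertex $(a,\xi)$ for each node $a$ and each $\xi\in\mathbb F_q^2$. It has two kinds of edges.

- A *cheap edge*, of cost 1, joins $((0,w,x),\xi)$ to $((1,w,x^{\oplus i}),\xi)$, for all $w,x,i,\xi$.
- A *test edge*, of cost 2, joins $(a,\xi)$ to $(b,\zeta)$ whenever $\xi_2+\zeta_2-\xi_1\zeta_1\in\{1,\dots,m_{ab}\}$.

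A pair that qualifies twice is a single edge of cost 1, which still counts as a test edge. The graph is simple and bipartite. It has $Mq^3$ test edges and $R2^R|W|q^2\le\nu Mq^3$ cheap edges. We set $B=2^{R-1}|W|q^2$.

Given an edge set $F$, let $f(a)$ be the fraction of the $q^2$ vertices of node $a$ that $F$ covers. We also write $f_{jw}(x)=f(j,w,x)$.

**Lemma 3.** *The fraction of test edges not dominated by $F$ is within $\nu$ of $\mathbf E_{(a,b)\sim\mu}[(1-f(a))(1-f(b))]$.*

*Proof.* Fix $s\in\mathbb F_q$, and let $A$ be the $q^2\times q^2$ matrix of the relation $\xi_2+\zeta_2-\xi_1\zeta_1=s$. Every row and column has $q$ ones. Two distinct rows share one column if their values of $\xi_1$ differ, and none otherwise. Hence $AA^\top\preceq qI+J$, where $J$ is the all-ones matrix. So $A$ has norm at most $\sqrt q$ on vectors with sum zero.

It follows that two sets of densities $d,d'$ contain $q^3dd'\pm q^{5/2}$ related pairs. Sum this over $s\in\{1,\dots,m_{ab}\}$ and over $(a,b)$, and use $q^{-1/2}\le\nu$. □

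**Claim 4.** *If the game has value at least $1-\eta$, then the yes case holds.*

*Proof.* Fix an optimal labeling. For all $w$, all $\xi$, and all $x$ with $x_{i_w}=1$, buy the cheap edge at $((0,w,x),\xi)$ that flips coordinate $i_w$. This costs $B$. It covers the nodes $(0,w,x)$ with $x_{i_w}=1$ and the nodes $(1,w,x)$ with $x_{i_w}=-1$.

Under $\mu$, both $uw$ and $uw'$ are satisfied with probability at least $1-2\eta$. In that case both nodes are uncovered only if $x_{i_u}=-1$ and $\tilde x_{i_u}=1$, which has probability $(1-\rho^2)/4\le\nu$. By Lemma 3 and the count of cheap edges, at most $5\nu|E|$ edges are undominated. □

**An edge cover bound.** Now let $F$ be any edge set of cost at most $\alpha B$. Charge each cheap edge of $F$ to its $w$. For every other edge of $F$, charge one unit to the $w$ of each endpoint. Let $2^Rq^2\kappa_w$ be the total charge to $w$, and let $\kappa_u$ be the mean of $\kappa_w$ over the neighbors of $u$. By regularity,
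$$\mathbf E_u\kappa_u=\mathbf E_w\kappa_w\le\alpha/2.\tag{3}$$
Define
$$g_{ju}(x)=\mathbf E_{w\sim u}f_{jw}(x^{uw}),\qquad h_{ju}=Tg_{ju},\qquad \mathrm{osc}(\varphi)=\mathbf E_x\max_i|\varphi(x)-\varphi(x^{\oplus i})| .$$

**Lemma 5.** *For every $u\in U$ and $\varphi:\Omega\to[0,1]$,*
$$\langle g_{0u},\varphi\rangle+\langle g_{1u},1-\varphi\rangle\le\kappa_u+\mathrm{osc}(\varphi).$$

*Proof.* Fix $w$. Give each vertex of node $(0,w,x)$ the price $\min_i\varphi(x^{\oplus i})$, and each vertex of node $(1,w,x)$ the price $1-\varphi(x)$. All prices lie in $[0,1]$, and the prices at the two ends of a cheap edge sum to at most 1. The total price of the covered vertices of $w$ is thus at most the charge to $w$. This gives
$$\langle f_{0w},\varphi\rangle+\langle f_{1w},1-\varphi\rangle\le\kappa_w+\mathrm{osc}(\varphi).$$
Apply this to each neighbor $w$ of $u$ with the coordinates of $\varphi$ permuted by $\sigma_{uw}$, which preserves $\mathrm{osc}$. Averaging over $w$ proves the lemma. □

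**Lemma 6.** *There is a $\tau>0$, depending only on $\nu$, with the following property. If $\mathrm{Inf}_i(h_{ju})\le\tau$ for all $i$ and $j$, then $\mathbf E\max\{h_{0u},h_{1u}\}\le\kappa_u+2\nu$.*

*Proof.* We drop the subscript $u$. Let $\psi=\min\{1,(h_0-h_1)^+/\nu\}$ and $\varphi=T\psi$. Since $T$ is self-adjoint,
$$\langle g_0,\varphi\rangle+\langle g_1,1-\varphi\rangle=\mathbf E[h_0\psi+h_1(1-\psi)]\ge\mathbf E\max\{h_0,h_1\}-\nu .$$
By Lemma 5 it remains to show that $\mathrm{osc}(\varphi)\le\nu$.

Pointwise, $|D_i\psi|\le(|D_ih_0|+|D_ih_1|)/\nu$. So each influence of $\psi$ is at most $4\tau/\nu^2$, and by (1) their sum is at most $4K/\nu^2$. Therefore
$$\begin{aligned}
(\mathrm{osc}(\varphi)/2)^r&\le\sum_i\|TD_i\psi\|_r^r\\
&\le\sum_i\mathrm{Inf}_i(\psi)^{r/2}&&[\text{ by (2) }]\\
&\le(4\tau/\nu^2)^{r/2-1}\cdot4K/\nu^2 .
\end{aligned}$$
Since $r>2$, this tends to zero with $\tau$. □

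*Proof of Theorem 1.* By Claim 4 we need only consider a game of value at most $\eta$. Call $u$ *influential* if $\mathrm{Inf}_i(h_{ju})>\tau$ for some $i$ and $j$, and label it with such an $i$. Influence is convex and at most 1. Hence at least a fraction $\tau/2$ of the neighbors $w$ of $u$ satisfy $\mathrm{Inf}_{\sigma_{uw}(i)}(Tf_{jw})\ge\tau/2$.

Label each $w$ with a random coordinate of influence at least $\tau/2$ in $Tf_{0w}$ or $Tf_{1w}$, if there is one. By (1) there are at most $4K/\tau$ candidates. In expectation, this satisfies at least a fraction $\tau^2/(8K)$ of the edges at each influential vertex. By the choice of $\eta$, at most a fraction $\nu$ of $U$ is influential.

Lemma 6 and (3) now give $m:=\mathbf E_u\mathbf E\max\{h_{0u},h_{1u}\}\le\alpha/2+3\nu$. Consequently
$$\mathbf E_\mu[(1-f(a))(1-f(b))]=\mathbf E_u\mathbf E[(1-h_{0u})(1-h_{1u})]\ge(1-m)^2\ge(1-\alpha/2)^2-6\nu .$$
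By Lemma 3 and the count of cheap edges, $F$ dominates at most $(\beta(\alpha)+8\nu)|E|$ edges. □

## 3 Budgeted edge dominating set

We now show that the lower bound is exact for $\alpha\le1$. Let $\delta(v)$ be the set of edges at $v$, and let $\nabla(uv)=\delta(u)\cup\delta(v)$. Exchanging the roles of cost and profit in the relaxation of [13] gives

$$\begin{aligned}
\text{Maximize}\quad&\sum_{e\in E}p_e\hat z_e&&(LP(B))\\
\text{subject to}\quad&\sum_{e\in E}c_ex_e\le B\\
&x(\nabla(e))\ge\hat z_e&&\forall e\in E\\
&0\le x_e,\hat z_e\le1&&\forall e\in E.
\end{aligned}$$

We call $x(\delta(v))$ the *load* of $v$.

**An outline of our method.** An edge whose endpoints both have load $1/2$ may earn its full profit in $LP(B)$. For such an edge, covering each endpoint independently with probability $1/2$ gives exactly 3/4. So vertices of load $1/2$ have no room for double coverage or for positive correlation.

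Rounding to a matching avoids double coverage but creates correlation. On a path of three edges of value $1/2$, every random matching with these marginals covers both ends or neither. We therefore allow a controlled amount of double coverage at vertices of load above $1/2$, and use it to remove the correlation.

**A potential.** For $y\in[0,1]$ put $t=(y-\frac12)^+$ and
$$\lambda(y)=\max\left\{\frac{t^2}{t+1/2},\ \ \frac{t-3/40}{2},\ \ \frac{7t-2/3}{12}\right\},\qquad\theta(y)=1-\lambda(y).\tag{4}$$
One may think of $\lambda(y)$ as the fraction of its load that a vertex of load $y$ may waste. The function $\lambda$ is nondecreasing, vanishes on $[0,\frac12]$, and satisfies $y\lambda(y)\ge t^2$.

Given $y\in[0,1]^V$ and a vector $x\ge0$ with loads at most $y$, define for $u\ne v$
$$\Phi_{uv}(x)=\big(1-\theta(y_u)\,x(\delta(u))\big)\cdot\big(1-\theta(y_v)\,x(\delta(v)\setminus\delta(u))\big).$$

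**Lemma 7.** *Suppose that the loads of $x$ equal $y$ and that $y_u\ge y_v$. Then $1-\Phi_{uv}(x)\ge\beta(s)$, where $s=\min\{1,x(\delta(u)\cup\delta(v))\}$.*

*Proof.* We first check that
$$\lambda/2+2\lambda^2\le t^2,\tag{5}$$
according to which term attains the maximum in (4).

- For the first term, $\lambda\le t/2$, so $\lambda(\frac12+2\lambda)\le\lambda(\frac12+t)=t^2$.
- For the second, $t^2-\lambda/2-2\lambda^2=2\lambda^2-\frac15\lambda+\frac9{1600}$.
- For the third, $49(t^2-\lambda/2-2\lambda^2)=46\lambda^2-\frac{17}2\lambda+\frac49$.

Both quadratics have negative discriminant, so (5) holds. In particular $\lambda\le1/4$.

Write $y=y_u$ and $\theta=\theta(y)\le\theta(y_v)$. We have $x(\delta(v)\setminus\delta(u))\ge s-y\ge0$, so it suffices to prove
$$(1-s/2)^2-(1-\theta y)(1-\theta(s-y))\ge0 .$$
If $y\le1/2$, then $\theta=1$ and this is the AM–GM inequality. Otherwise the derivative of the left side in $s$ is
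$$-(1-s/2)+\theta(1-\theta y)\le-\frac12+\frac1{4y}\le0,$$
so we may take $s=1$. By (5), the left side is then
$$\theta^2t^2-\frac{\lambda(2+\lambda)}4\ \ge\ \frac{\lambda^2(1-4\lambda)(3-2\lambda)}4\ \ge\ 0. \qquad\square$$

The following rounding theorem is proved in the next section.

**Theorem 8.** *Let $x\ge0$ be an edge vector of a simple graph with loads at most $y\in[0,1]^V$, and let $\succ$ be a total order on $V$. There is a random edge set $F$ such that $\Pr[e\in F]=x_e$ for every edge $e$, and*
$$\Pr[F\text{ covers neither }u\text{ nor }v]\le\Phi_{uv}(x)\qquad\text{for all }u\succ v .$$
*Suppose in addition that each component of the support of $x$ has at most one cycle, and that every path in the support has fewer than $\ell$ edges. Then $F$ can be sampled in polynomial time for fixed $\ell$, and $\mathbf{Var}[c(F)]\le\ell\sum_ec_e^2x_e$.*

**Algorithm.** Fix rationals $0<\alpha\le1$ and $0<\varepsilon<\beta(\alpha)/6$. Choose an integer $k$ with $(1-\varepsilon)^k\le\varepsilon$, and set
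$$\ell=2k+1,\qquad\eta=\varepsilon^4/(8\ell),\qquad N=\lceil4/(\eta\alpha)\rceil .$$
We use three operations to prepare a vector $x$ for Theorem 8.

*Detaching.* While some vertex $v$ has load above 1, move value from an edge $uv$ to a new edge $uv'$, where $v'$ is a new dummy vertex. Stop when the load of $v$ is 1. The new edge represents the same original edge and has the same cost. This preserves $\min\{1,x(\delta(u)\cup\delta(v))\}$ for all original vertices $u,v$. Let $y$ be the resulting loads, and choose $\succ$ so that $u\succ v$ implies $y_u\ge y_v$.

*Sparsifying.* Consider the polytope of vectors $x'\ge0$ on the support of $x$ that have loads exactly $y$ and satisfy $c\cdot x'\le c\cdot x$. On this polytope each $\Phi_{uv}$ is affine, because its first factor is constant. Replace $x$ by an extreme point minimizing $\sum_{uv\in E,\,u\succ v}p_{uv}\Phi_{uv}$.

There is only one constraint besides the loads and non-negativity. So after we remove at most one edge $e_0$, the incidence vectors of the support are linearly independent. Each component then has at most one cycle. We buy $e_0$ and set its value to zero.

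*Cutting.* Orient the support so that all out-degrees are at most 1. Delete each edge independently with probability $\varepsilon$. Then simultaneously delete every edge that begins a directed path of $k+1$ surviving edges. Each edge is deleted with probability at most $2\varepsilon$. Any path is a union of at most two directed paths, so the remaining paths have at most $2k<\ell$ edges.

**Algorithm 1** Budgeted edge dominating set with cost factor $\alpha$

For each $S\subseteq E$ with $|S|\le N$ and $c(S)\le B$, starting from the original profits:

1. Set $B'=B-c(S)$ and $b=\alpha B'$. Set the profit of each edge dominated by $S$ to zero.
2. Find an optimal solution $(x^*,\hat z^*)$ of $LP(B')$ subject to $x_e=0$ whenever $c_e>\eta b$.
3. Set $x=(1-\varepsilon)\alpha x^*$. Detach, sparsify, and cut.
4. Round $x$ by Theorem 8. Let $F_S$ be the result, together with $e_0$ if it exists.
5. If $F_S$ costs more than $b$, replace it by $\emptyset$.

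Return the set $S\cup F_S$ of largest profit.

**Analysis.** Fix an iteration. Let $P'$ be its profit function, and let $\Lambda$ be the optimal value in step 2.

**Claim 9.** *After step 4, $\mathbf E[P'(F_S)]\ge(1-5\varepsilon)\beta(\alpha)\Lambda$.*

*Proof.* The function $\beta$ is increasing and concave on $[0,1]$, and $\beta(0)=0$. After detaching, Lemma 7 therefore gives
$$1-\Phi_{uv}\ge\beta\big((1-\varepsilon)\alpha\hat z^*_{uv}\big)\ge(1-\varepsilon)\beta(\alpha)\hat z^*_{uv}.$$
Sparsifying does not decrease $\sum p_{uv}(1-\Phi_{uv})$. Removing $e_0$ affects only edges that $e_0$ dominates.

Write $\Phi_{uv}=(1-A)(1-A')$, where $A,A'\in[0,1]$ are non-negative linear functions of $x$. Cutting decreases $1-\Phi_{uv}$ in expectation by at most $2\varepsilon(A+A')\le4\varepsilon(1-\Phi_{uv})$. Theorem 8 completes the proof. □

**Claim 10.** *Step 5 loses expected profit at most $\varepsilon\Lambda$.*

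*Proof.* If $b=0$, nothing is lost. Otherwise let $C$ be the cost of $F_S$ after step 4, counting all chosen copies of an edge. Condition on the outcome of the cutting. Then
$$\mathbf E[C]\le(1-\varepsilon+\eta)b\le(1-\varepsilon/2)b,\qquad\mathbf{Var}[C]\le\ell\eta b^2 .$$
Hence $\Pr[C>b]\le4\ell\eta/\varepsilon^2=\varepsilon^2/2$ and $\mathbf E[C^2]\le2b^2$.

When $C>b$, scaling the integral solution $F_S$ by $b/C$ makes it feasible in step 2. Thus $P'(F_S)\le\Lambda C/b$. By the Cauchy–Schwarz inequality, the expected loss is at most $\Lambda\sqrt{2\cdot\varepsilon^2/2}=\varepsilon\Lambda$. □

**Theorem 11.** *For fixed $0<\alpha\le1$ and $\varepsilon$, Algorithm 1 runs in polynomial time. Its output always costs at most $\alpha B+(1-\alpha)Nc_{\max}$, and has expected profit at least $(\beta(\alpha)-6\varepsilon)OPT(B)$.*

*Proof.* There are polynomially many iterations, each taking polynomial time. Every candidate costs at most $c(S)+\alpha B'=\alpha B+(1-\alpha)c(S)$.

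Order an optimal solution greedily by marginal profit. Consider the iteration in which $S$ consists of its first $N$ edges, or of all its edges if there are fewer. Each remaining edge adds at most $P(S)/N$ to the profit of $S$. At most $1/(\eta\alpha)$ of the remaining edges cost more than $\eta b$. Discarding those shows that $\Lambda\ge OPT(B)-\frac54P(S)$.

Put $\beta'=\beta(\alpha)-6\varepsilon\in(0,\frac34]$. By Claims 9 and 10, the expected profit of this candidate is at least
$$P(S)+\beta'\Lambda\ge\beta'\,OPT(B)+\big(1-\tfrac54\beta'\big)P(S)\ge\beta'\,OPT(B).\qquad\square$$

## 4 Rounding fractional matchings

It remains to prove Theorem 8. We first describe how an edge of value $b$ responds when an adjacent edge of value $a$ is rounded. For $a,b>0$ with $s=a+b\le1$, let
$$\gamma=\big(ab-s\lambda(s)\big)^+,\qquad b_0=b+\frac{\gamma}{1-a},\qquad b_1=b-\frac\gamma a .$$
The value $b$ becomes $b_j$ when $a$ is rounded to $j$. Note that $(1-a)b_0+ab_1=b$. Let $\Delta=0.13$.

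**Lemma 12.** *Let $a,b$ be as above, let $y\in[0,1]$, and let $0\le L\le y+2\Delta$. Then:*

*(i) $0\le b_1\le b\le b_0\le1$ and $b_0-b\le\min\{b,\Delta\}$;*

*(ii) $(1-a)(1-b_0)\le1-\theta(s)s$;*

*(iii) $1-\theta(y)L\ge(\frac32-L)^2/3$;*

*(iv) $a\big(1-L+\frac\gamma a\big)^++(1-a)\big(1-L-\frac\gamma{1-a}\big)^+\le1-\theta(y)L$.*

*Proof.* Let $t=(s-\frac12)^+$.

(i) From $\gamma\le ab$ we get $b_1\ge0$ and $b_0\le b/(1-a)\le1$.

The bound $\gamma\le(1-a)b$ is clear when $a\le\frac12$. When $a>\frac12$, it follows from
$$s\lambda(s)\ge t^2=(a-\tfrac12+b)^2\ge(2a-1)b .$$
The bound $\gamma\le(1-a)\Delta$ follows from
$$ab-(1-a)\Delta=a(b+\Delta)-\Delta\le\frac{(s+\Delta)^2}4-\Delta\le\frac{s(s-0.575)}2\le s\lambda(s).$$
Here the second inequality says that $s^2-1.41s+0.5031\ge0$, which holds because $1.41^2<4\cdot0.5031$. The last inequality uses the second term of (4).

(ii) The left side equals $1-s+ab-\gamma\le1-s+s\lambda(s)$.

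(iii) We have $L\le(y-\frac12)^++0.76$, so the third term of (4) gives $\lambda(y)\ge(7L-6)/12$. Hence
$$1-\theta(y)L-\frac{(3/2-L)^2}3\ \ge\ 1-L+\frac{7L^2-6L}{12}-\frac{(3/2-L)^2}3=\frac{(1-L)^2}4 .$$

(iv) Put $z=1-L$. The left side is $0$, $z$, or $az+\gamma$. The first two are at most $1-\theta(y)L$, by (iii) and $\theta\le1$. This also settles the case $\gamma=0$.

If $\gamma>0$, then $az+\gamma=a(b+z)-s\lambda(s)$. This is non-positive unless $b+z>0$. In that case $0<s+z\le t+z+\frac12$, and
$$az+\gamma\le\frac{(t+z+1/2)^2}4-t^2\le\frac{(z+1/2)^2}3 .$$
Now apply (iii). □

*Proof of Theorem 8.* We change $x$ by a sequence of random moves. Each move preserves the expectation of $x$ and makes at least one more coordinate integral. The set $F$ consists of the edges that end with value 1.

**The state.** An edge is *live* if $0<x_e<1$. Components, leaves and paths refer to the graph of live edges. A path or cycle is *odd* if it has an odd number of edges.

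A vertex is *covered* once it meets an edge of value 1. Any live edge at a covered vertex is then reattached to a new dummy leaf. A vertex is *inner* if it meets at least two live edges. We set $\theta_v=\theta(y_v)$ while $v$ is inner, and $\theta_v=1$ otherwise.

Some inner vertices will be *marked*. A mark is erased when its vertex stops being inner. We maintain three invariants.

- An unmarked inner vertex $v$ has load at most $y_v$.
- A marked vertex $v$ has load at most $y_v+2\Delta$. Its component is a path, and $v$ is adjacent to an end of that path.
- An odd path component has at most one marked vertex.

For non-dummy vertices $u\ne v$, let
$$q_u=1-\theta_u\,x(\delta(u)),\qquad r_{uv}=1-\theta_v\,x(\delta(v)\setminus\delta(u)),$$
except that $q_u=0$ if $u$ is covered, and $r_{uv}=0$ if $v$ is covered. These numbers are non-negative by Lemma 12(iii).

Let $\Psi_{uv}=q_ur_{uv}$. Initially $\Psi_{uv}\le\Phi_{uv}(x)$. At the end, $\Psi_{uv}$ is the indicator that neither $u$ nor $v$ is covered. It therefore suffices to show that no move increases the expectation of $\Psi_{uv}$ when $u\succ v$.

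Raising some $\theta_v$ to 1, or declaring a vertex covered, only decreases $\Psi$. We may thus postpone these updates until after a move whenever that is convenient.

**The moves.** Take a component that has a live edge. There are three cases.

**1. The component is neither an odd path nor an odd cycle.** We find a nonzero vector $d$ on its edges such that $d_v:=d(\delta(v))$ vanishes at every inner vertex, and $d_ud_v\le0$ for all $u\ne v$.

- If the component is bipartite and has a cycle, alternate $\pm1$ around that cycle.
- If it is a tree, then two of its leaves lie in the same color class, since it is not an odd path. Alternate $\pm1$ along the path between them.
- If it is not bipartite and has a leaf, require $d_v=0$ at all vertices except that leaf. There are fewer equations than edges.
- If it is not bipartite and has no leaf, then it has more edges than vertices. Require $d_v=0$ everywhere.

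Follow the line through $x$ in direction $d$ both ways until a coordinate reaches 0 or 1. Move to one of these two points, with probabilities that preserve the expectation.

Let $u,v$ be uncovered, and put $d_{uv}=0$ if $uv$ is not an edge of the component. Along the line, $\Psi_{uv}$ is a quadratic with leading coefficient $\theta_u\theta_vd_u(d_v-d_{uv})$. If $d_u\ne0$, then $u$ is a leaf, so $d_{uv}\in\{0,d_u\}$. The coefficient is therefore non-positive, and the expectation of $\Psi_{uv}$ does not increase.

Inner loads are unchanged. If the component is a path with two marks, then losing any edge either separates the marks or erases one. So the invariants are preserved.

**2. The component is an odd cycle, or an odd path with at least five edges.** We number its vertices consecutively $v_0,v_1,\dots$, in a way specified below. Put $e=v_0v_1$, $a=x_e$ and $b=x_{v_1v_2}$. We also define a vertex $w$, and a vector $d$ on the edges other than $e$.

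- *Path.* Start from an end whose neighbor is unmarked. Then $v_1$ and $v_2$ are both unmarked. Let $w=v_2$. Let $d=b_0-b$ on $v_1v_2$, and $d=0$ elsewhere.
- *Cycle of length $n$.* No vertex is marked. Number the vertices so that $v_1v_2$ has the least value on the cycle and $v_2\succ v_1$. Let $w=v_{n-1}$. Put $d=(-1)^{j-1}(b_0-b)$ on $v_jv_{j+1}$ for $1\le j\le n-2$. On the edge $wv_0$, of value $\tilde b$, put $d=\tilde b_0-\tilde b$, where $\tilde b_0$ is computed from $(a,\tilde b)$.

In *outcome 0*, which has probability $1-a$, we set $x_e=0$ and add $d$. In *outcome 1*, we set $x_e=1$ and subtract $(1-a)d/a$. In both outcomes we mark $w$.

The only loads that change are those of $v_0$, $v_1$ and $w$. Moreover $0\le d\le\Delta$ on both edges at $w$. For the cycle this uses that $n$ is odd.

*Feasibility.* The edges adjacent to $e$ stay in $[0,1]$ by Lemma 12(i). Any other edge of a cycle changes by at most $b$, the least value on the cycle, so it stays non-negative. It also has an endpoint whose load is unchanged and at most 1, so its value stays at most 1.

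Removing $e$, and reattaching edges if necessary, leaves an even path whose marks are adjacent to its ends. If further edges become integral, we argue as in case 1. So the invariants are preserved.

*The factors.* For $v\notin e$, both $q_v$ and $r_{uv}$ are affine in $x$ and keep their expectations.

For $v\in e$, both vanish in outcome 1, and $\theta_v=1$ in outcome 0. Hence the expectation of $q_v$ does not increase. This is immediate if $v$ is a leaf. Otherwise it follows from Lemma 12(ii), since $v$ has load at most $y_v$ and $\theta$ is nonincreasing.

If $v\in e$ and $u\notin e$, then either $r_{uv}$ coincides with $q_v$, or it equals $1-\theta_va$ and has new expectation $1-a$. So its expectation does not increase either.

*The product.* Let $u\succ v$ be uncovered. There are three possibilities for $u$.

- Suppose $u\notin\{v_0,v_1,w\}$. Then $q_u$ is unchanged, and we are done.
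- Suppose $u=w$. Then $q_u$ is no larger in outcome 0 than in outcome 1, while $r_{uv}$ is no smaller. The latter is clear for $v\in e$. For any other $v$ it holds because the load of $v$ is fixed and $d_{uv}\ge0$. The factors are thus non-positively correlated, and $\mathbf E[q_ur_{uv}]\le\mathbf E[q_u]\,\mathbf E[r_{uv}]$.
- Suppose $u\in e$. The product vanishes in outcome 1, so it suffices to show that $r_{uv}$ does not increase in outcome 0. If $v$ is $w$ or the other end of $e$, no edge of $\delta(v)\setminus\delta(u)$ decreases. Any other $v$ has fixed load, and $d_{uv}=0$ unless $(u,v)=(v_1,v_2)$ on a cycle. That pair is excluded because $v_2\succ v_1$.

**3. The component is a path with one or three edges.** A single edge $e$ is chosen with probability $x_e$. This preserves the expectation of every $\Psi_{uv}$.

Otherwise name the vertices $0,1,2,3$ in order, so that vertex 1 is unmarked. Let the edge values be $a,b,a'$. Round the first edge to $j\in\{0,1\}$ with $\Pr[j=1]=a$, and independently draw $\xi$ uniformly from $[0,1]$. Choose the second edge if $\xi<b_j$, and the third edge if $\xi>1-a'$.

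Let $N_i$ be the event that vertex $i$ remains uncovered. Then $\Pr[N_i]\le q_i$ for every $i$. This is immediate for the two leaves. For $i=1$ it follows from Lemma 12(ii), and for $i=2$ it is Lemma 12(iv) with $L=b+a'$. These bounds handle all pairs with at most one vertex on the path.

For pairs on the path, we show that the probability that both vertices remain uncovered is at most $\Psi$ in either order.

- The events $N_0$ and $N_3$ are independent.
- The event $N_0\cap N_1=N_1$ has probability at most $q_1=\Psi_{10}$. Its probability is also at most $(1-a)(1-b)\le\Psi_{01}$.
- The event $N_2\cap N_3=N_2$ has probability at most $q_2=\Psi_{23}$. Since $(1-b_j-a')^+\le(1-b_j)(1-a')$, its probability is also at most $(1-b)(1-a')\le\Psi_{32}$.
- Each of $N_0\cap N_2$, $N_1\cap N_2$ and $N_1\cap N_3$ is the event that no edge is chosen. Its probability is
$$(1-a)(1-b_0-a')^+\le\min\{(1-a)q_2,\ q_1(1-a')\}.$$
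The first term of the minimum is at most each of $\Psi_{02},\Psi_{20},\Psi_{21}$. The second is at most each of $\Psi_{13},\Psi_{31},\Psi_{12}$.

This proves the first part of the theorem.

**Variance and running time.** Under the additional hypothesis, every move is supported on a path, a cycle, or a cycle with one path attached. It therefore changes at most $\ell$ coordinates. Let $x^{(i)}$ be the vector after $i$ moves. Martingale increments are orthogonal, so the Cauchy–Schwarz inequality gives
$$\mathbf{Var}[c(F)]=\sum_i\mathbf E\big[(c\cdot(x^{(i+1)}-x^{(i)}))^2\big]\le\ell\sum_ec_e^2\sum_i\mathbf E\big[(x_e^{(i+1)}-x_e^{(i)})^2\big]=\ell\sum_ec_e^2x_e(1-x_e).$$

There is at most one move per edge. In case 1 we may take the entries of $d$ in $\{0,\pm1,\pm2\}$, so such a move at most doubles the common denominator. Cases 2 and 3 occur only in components with at most $\ell$ edges, and these are finished within $\ell$ moves. All numbers therefore have polynomial length for fixed $\ell$. □

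## 5 Conclusion

Under the Unique Games Conjecture, the best fraction of the profit obtainable at cost factor $\alpha\le1$ is $\alpha-\alpha^2/4$, up to $\varepsilon$ and, when $\alpha<1$, a constant number of extra edges. In this range no efficiently solvable relaxation leads to a better ratio than the natural one.

Two questions remain open. The first is the exact trade-off between $\alpha=1$ and the factor 8/3 of [13]. Our lower bound extends to $\alpha<2$, but we have no matching algorithm above $\alpha=1$. The second concerns unit costs. Our algorithm gives $3/4-\varepsilon$ for the problem of Miyano and Ono with every budget. The reduction, however, needs the test edges to be more expensive than the cheap edges, so a better ratio may be possible there.
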